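# On the Rigidity of Exact and Approximate Invariance in Hierarchical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical models pool local measurements in order to become invariant, and it is natural to ask which invariances can be obtained in this way. Bouvrie, Rosasco and Poggio gave a sufficient condition that holds for general pooling functions. We prove a converse, and show that it survives when invariance is only approximate. Consider a hierarchy on $\mathbb R^d$ of any depth, with any templates, whose filters and pooling are continuous and whose top layer pools over all translations. Unless its output ignores the arrangement of the pixels, its invariances among measurable changes of variables form a group $\mathbb R^d\rtimes P$ with $P\subset GL_d(\mathbb R)$ compact. Every compact $P$ occurs. A transformation that changes the output only slightly is close to an element of this group on every ball of a given radius. For max pooling this characterizes the measure-preserving approximate invariances. We also show that the transformations which a second hierarchy can compensate for are exactly the affine ones. For strings and pixel lattices we prove a structure theorem with no continuity hypothesis.

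## 1 Introduction

Convolutional networks and models of the visual cortex alternate two operations: comparing small parts of the input with templates, and pooling the results over positions. Pooling is meant to remove the effect of translations. Often it removes more, and a theory of these models should say how much more.

Smale et al. [16] formalized such architectures as the neural response. Bouvrie, Rosasco and Poggio [3, Theorem 1] showed that, for a general pooling function, the neural response inherits an invariance of its initial kernel if the transformation commutes suitably with the built-in translations. Their analysis of this assumption singles out the orthogonal maps of the plane [3, Proposition 3]. The assumption is only known to be sufficient, however. After pooling, equality of two outputs does not match any patch of one image with a patch of the other. A particular choice of templates might therefore produce invariances of a quite different kind.

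Later converse results answer other questions. Kondor and Trivedi [9] derive convolutional structure from layerwise equivariance to a given compact group. Shahverdi et al. [15] derive layerwise from end-to-end equivariance, for a given group and under an identifiability hypothesis. Hume et al. [6] compute the symmetries shared by all parameter values of certain finite architectures. Sergeant-Perthuis et al. [14] describe operators that commute with all diffeomorphisms. The closest work is that of Jansson et al. [7], who exclude scalings and shears for convolutional networks on $\mathbb R^d$. They assume that the transformation is linear and that the feature maps can be realigned point by point. On the approximate side, Mallat [12] and Bietti and Mairal [2] prove that small smooth deformations change suitable representations only slightly.

In this paper we look only at the pooled output of a single model. We do not assume that the transformation is linear, continuous or measure-preserving, that it respects patches, or that the parameters are identifiable. We assume no estimate of stability to deformations. We determine all the invariance groups that can occur, and prove that every approximate invariance is locally close to an exact one.

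Section 2 gives the definitions and the main theorem. Section 3 develops the compactness argument behind it. Section 4 draws consequences for images and then treats strings. *Complete proofs are in the supplementary material that follows the references.*

## 2 Exact and Approximate Invariance of a Hierarchical Feature Map

We begin with a class of feature maps that contains the neural response, and then state the classification.

### 2.1 Definition of the Feature Map and the Defect

Let $S=\mathbb R^d$ with $d\ge1$. We write $|E|$ for Lebesgue measure, $B_L$ for the closed ball of radius $L$ about $0$, and $\tau_a(x)=x+a$. Pixel values lie in a Borel subset $I$ of a Euclidean space, with a distinguished blank value $z_0$. An *image* is a measurable map $f:S\to I$ that is blank outside a bounded set. Maps that agree almost everywhere are identified.

The neural response of [3, 16] uses patches $v_1\subset\dots\subset v_n\subseteq S$, sets $H_m$ of translations $v_m\to v_{m+1}$, template sets $Q_m$ and an initial kernel $\widehat K_1$. It is defined by
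$$N_m(f)(q)=\Psi_m\big(h\mapsto\widehat K_{m-1}(f\circ h,q)\big),\qquad h\in H_{m-1},\ q\in Q_{m-1},$$
where $\widehat K_m(f,g)$ is the normalized inner product of $N_m(f)$ and $N_m(g)$. We take $v_n=S$ and let $H_{n-1}$ contain all translations. The layers below the top then act as a single nonlinear filter on the window $v_{n-1}$.

**Definition 1** (Hierarchy). *Let $u\subset S$ be a bounded Borel set of positive measure, and put $h_a=\tau_a|_u$. A hierarchy is a map*
$$N(f)=\Psi\big(a\mapsto\varphi(\sigma\circ f\circ h_a)\big)$$
*with the following ingredients.*

1. *The pixel encoding $\sigma$ is a bounded Borel map from $I$ to a finite-dimensional space $V$, with $\sigma(z_0)=0$. We denote by $C$ the closed convex hull of $\sigma(I)$.*
2. *The filter $\varphi:L^\infty(u;C)\to\mathbb R^p$ is weak-$\ast$ continuous, with $\varphi(0)=0$.*
3. *The pooling function $\Psi$ maps $C_c(S;\mathbb R^p)$ to a metric space. It is continuous under uniform convergence with a common compact support. The value $\Psi(\xi)$ depends only on the distribution of $\xi$, that is, on the measure $E\mapsto|\xi^{-1}(E)|$ on $\mathbb R^p\setminus\{0\}$.*

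The condition $\varphi(0)=0$ is arranged by subtracting the response to a blank window. The coordinatewise maximum is a pooling function, and so is the integral, which plays the part of average pooling. So is any function of the set of responses, as in [3], that is continuous for the Hausdorff distance. A continuous classifier applied after pooling can be absorbed into $\Psi$.

**Lemma 1.** *With a top pooling function as in Definition 1, the following are hierarchies.*

1. *The neural response of any depth, where $I\subset(0,\infty)$ is compact, $\widehat K_1$ is the normalized $L^2$ inner product or a Gaussian kernel, and the template sets are finite. Below the top layer, the patches are bounded and of positive measure, the $H_m$ are compact, and the $\Psi_m$ are positive and continuous in the uniform norm.*
2. *Any convolutional network on $S$ with bounded pixel values, compactly supported integrable filters, biases, continuous nonlinearities, and local max or average pooling.*

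A *transformation* is a Borel bijection $r$ of $S$ such that $r$ and $r^{-1}$ preserve null sets and bounded sets. These conditions ensure that $f\mapsto f\circ r$ permutes the images.

**Definition 2** (Defect). *The defect of $r$ is*
$$\Delta(r)=\sup_f\operatorname{dist}\big(N(f\circ r),N(f)\big).$$
*The invariance group of $N$ is $G=\{r:\Delta(r)=0\}$.*

Clearly $\Delta(r^{-1})=\Delta(r)$, $\Delta(rs)\le\Delta(r)+\Delta(s)$ and $\Delta(\tau_a)=0$. The sufficient condition of [3] asks for an invariant initial kernel together with the relation
$$r\circ h=\pi(h)\circ r_u\qquad(h\in H),\tag{1}$$
where $r_u$ maps the smaller patch to itself and $\pi:H\to H$ is onto. We assume neither.

### 2.2 Classification under Generalized Pooling

We call $N$ *orderless* if $N(f)$ depends only on $\int\sigma\circ f$. Such a model sees nothing beyond the histogram of pixel values. We call a transformation $r$ *$(L,\varepsilon)$-rigid* if for every ball $B$ of radius $L$ there is $g\in G$ with
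$$|\{x\in B:|r(x)-g(x)|>\varepsilon\}|\le\varepsilon .$$

**Theorem 1.** *Let $N$ be a hierarchy.*

1. *If $N$ is not orderless, there is a compact group $P\subset GL_d(\mathbb R)$ such that*
$$G=\{x\mapsto Ax+b:\ A\in P,\ b\in S\}.$$
2. *In the same case, for all $L,\varepsilon>0$ there is $\delta>0$ such that every transformation with $\Delta(r)\le\delta$ is $(L,\varepsilon)$-rigid.*
3. *If $N$ is orderless and not constant, $G$ is the group of all measure-preserving transformations.*

A compact linear group preserves an inner product, so in the first case all invariances are isometries of one Euclidean metric. In particular, invariance to a single shear or a single non-affine transformation makes a hierarchy orderless. Invariance to a single nontrivial change of scale makes it constant.

Continuity of the filter cannot simply be dropped. On the line, integrate the variation of $f$ over all unit windows. The result is the total variation of $f$, which is invariant to every diffeomorphism and is not determined by the histogram.

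## 3 A Compactness Framework for Invariance

The main difficulty is that $G$ is not known in advance to be finite-dimensional, or to consist of continuous maps. We show that almost invariant transformations can neither tear the domain apart nor mix it. Their limits then form a locally compact group, to which Haar measure applies.

### 3.1 Formulating Conditions for Degeneracy

Replacing $V$ by the span of $C$, we assume that $C$ has interior points. Let $X$ be the convex set of measurable maps $S\to C$ with bounded support. Convergence in $X$ means weak-$\ast$ convergence with a common bounded support. For $f\in X$ put
$$\xi_f(a)=\varphi(f\circ h_a),\qquad F(f)=\Psi(\xi_f).$$
Thus $N(f)=F(\sigma\circ f)$ for an image $f$. Let $[f]$ be the distribution of $\xi_f$, and write $F(f)=\bar\Psi([f])$.

Let $D$ be the diameter of $u$. Two functions are *separated* if they vanish off two sets at distance greater than $D$. For separated $f,g\in X$ we have $[f+g]=[f]+[g]$. Since $[f\circ\tau_a]=[f]$, the measures $[f]$ form a commutative monoid. On this monoid define
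$$\varrho(\mu,\mu')=\sup_{w\in X}\operatorname{dist}\big(\bar\Psi(\mu+[w]),\bar\Psi(\mu'+[w])\big),$$
and write $\mu\equiv\mu'$ when $\varrho(\mu,\mu')=0$. The function $\varrho$ satisfies the triangle inequality, and does not increase when the same element is added to both arguments. The relation $\equiv$ imitates the Myhill–Nerode congruence of automata theory. It lets us treat all pooling functions at once.

**Lemma 2.** *The map $F$ is continuous, and $\Delta(r)=\sup_{f\in X}\operatorname{dist}(F(f\circ r),F(f))$. The following hold whenever the bracketed functions lie in $X$.*

1. *If $g$ and $k$ are separated, then $[f+g+k]+[f]=[f+g]+[f+k]$.*
2. *Suppose $f^i_j\to f^i$ and $g^i_j\to g^i$ for finitely many $i$, and $\varrho(\sum_i[f^i_j],\sum_i[g^i_j])\to0$. Then $\sum_i[f^i]\equiv\sum_i[g^i]$.*
3. *If $[f]\equiv[g]+[k]$, then $\varrho([f\circ r],[g\circ r]+[k\circ r])\le4\Delta(r)$.*

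**Definition 3** (Additivity). *The hierarchy is additive if $[f+g]\equiv[f]+[g]$ whenever $f,g,f+g\in X$, separated or not.*

**Lemma 3.** *If $N$ is additive, then $F(f)$ depends only on $\int f$. In particular $N$ is orderless.*

The next lemma says that a non-additive hierarchy notices when two images exchange part of their contents.

**Lemma 4.** *Suppose that $N$ is not additive. Let $s:S\to[-1,1]$ be measurable, and suppose that*
$$[m+e]+[m-e]\equiv[m+se]+[m-se]\quad\text{whenever }m\pm e\in X.\tag{2}$$
*Then $s=1$ almost everywhere or $s=-1$ almost everywhere.*

It also notices blurring. Call a bounded measurable $g:S\to V$ with bounded support *invisible* if $F(f+tg)=F(f)$ whenever $t\in\mathbb R$ and $f,f+tg\in X$.

**Lemma 5.** *Suppose that $N$ is not additive. Let $\kappa$ be a compactly supported positive measure of mass at most one. If $\kappa*k-k$ is invisible for every $k\in C_c(S;V)$, then $\kappa$ is the unit mass $\delta_0$.*

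### 3.2 Limits of Almost Invariant Sequences

Throughout this subsection $N$ is not additive. A sequence of transformations $(r_j)$ is *almost invariant* if $\Delta(r_j)\to0$. It is *tight* if for every ball $B$,
$$\lim_{L\to\infty}\sup_j|\{x\in B:|r_j(x)|>L\}|=0 .$$
A sequence that tore a ball into distant pieces would produce a solution of (2). This gives the following statement, in the spirit of concentration-compactness [10].

**Proposition 1.** *Let $(r_j)$ be almost invariant. If $\inf_j|B\cap r_j^{-1}(B')|>0$ for some balls $B,B'$, then $(r_j)$ is tight. In all cases there are $a_j\in S$ for which $(\tau_{a_j}r_j)$ is tight.*

Similarly, a sequence that collapsed or mixed parts of a ball would produce an invisible blur.

**Proposition 2.** *Let $(r_j)$ be almost invariant and tight.*

1. *For every ball $B$ and $\varepsilon>0$ there is $\delta>0$ such that $|E|<\delta$ implies $|B\cap r_j^{-1}(E)|<\varepsilon$ for all $j$.*
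2. *The sequence $(r_j^{-1})$ is tight.*
3. *A subsequence of $(r_j)$ converges locally in measure.*

**Proposition 3.** *The limits, locally in measure, of almost invariant sequences are exactly the elements of $G$. They are affine, and their linear parts form a compact group.*

In proving Proposition 3 we pass from measurable to continuous maps by the smoothing argument used for point realizations of group actions [5, 11]. The passage from continuous to affine maps has geometric precedents in [1, 8, 13]. We obtain it from the Choquet–Deny theorem [4].

## 4 Analysis of Images and Strings

We now return to the two domains studied in [3].

### 4.1 Isometries and Deformations of Images

Theorem 1 shows that the mechanism of [3], applied at the top layer, is the only source of invariance.

**Corollary 1.** *Let $N$ not be orderless. After $u$ is enlarged to a suitable ellipsoid, every $r\in G$ satisfies (1) with $r_u\in P$. If $\Psi$ is the maximum or the integral, then without changing $N$ the filter can be chosen to satisfy $\varphi(f\circ A)=\varphi(f)$ for all $A\in P$.*

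No further restriction on $P$ is possible.

**Proposition 4.** *For every compact group $P\subset GL_d(\mathbb R)$ there is a two-layer neural response, with one template and max pooling, that is a hierarchy with invariance group exactly $\mathbb R^d\rtimes P$.*

For max pooling, part 2 of Theorem 1 has a converse.

**Proposition 5.** *Let $\Psi$ be the maximum, with the Euclidean metric on outputs, and let $N$ not be orderless. Let $(r_j)$ be measure-preserving transformations. Then $\Delta(r_j)\to0$ if and only if, for all $L,\varepsilon>0$, both $r_j$ and $r_j^{-1}$ are $(L,\varepsilon)$-rigid for all large $j$.*

**Example 1.** Shears of the plane with slopes tending to zero are almost invariant for such a hierarchy. None of them stays within bounded distance of an element of $G$ on the whole plane. The conclusion of Theorem 1(2) therefore has to be local.

One might hope to handle a transformation by changing the model instead of asking for invariance. This gains only the affine maps.

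**Theorem 2.** *Let $N$ not be orderless, and let $r$ be a transformation. The following are equivalent.*

1. *There is a hierarchy $N'$ with $N'(f\circ r)=N(f)$ for all images $f$.*
2. *There is a translation invariant map $N'$ with this property.*
3. *The map $r$ is affine.*

*In particular, if $N(f\circ r)=\Theta(N(f))$ for some map $\Theta$ and all $f$, then $r$ is affine.*

Theorem 1 also excludes interior deformations of a bounded visual field.

**Corollary 2.** *Let $N$ not be orderless, and let $\Psi$ be the maximum or the integral. For a compact set $v$, let $N_v$ pool only over the windows contained in $v$. If $N_v$ is invariant to $r$, and $r$ fixes every point within distance $D$ of $S\setminus v$, then $r$ is the identity.*

### 4.2 Strings, Lattices, and Permutations

Now let $S=\mathbb Z^d$, let the alphabet be any set with a blank symbol, and let $u$ be finite and nonempty. Inputs have finitely many non-blank entries. Here we allow $N(f)$ to be *any* function of the multiset of non-blank windows $f\circ h_a$. Let $G$ be the group of all permutations of $\mathbb Z^d$ that leave $N$ invariant. A new possibility appears, since the model may read interleaved sublattices independently.

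**Theorem 3.** *There are a subgroup $\Lambda\subseteq\mathbb Z^d$ and a finite group $P$ of automorphisms of $\Lambda$ with the following properties.*

1. *Every permutation whose restriction to each coset of $\Lambda$ is a translation belongs to $G$.*
2. *For every $r\in G$ and $x\in\mathbb Z^d$ there is $A\in P$ with $r(x+\lambda)=r(x)+A\lambda$ for all $\lambda\in\Lambda$.*

**Example 2.** For strings, $\Lambda=m\mathbb Z$. If $m=0$, the model only counts letters. If $m=1$, its invariances are the shifts and possibly the reversals. If $m\ge2$, an invariance can only permute, shift and reverse the $m$ interleaved substrings. For instance, the number of positions $x$ with $f(x)=\mathtt a$ and $f(x+2)=\mathtt b$ is unchanged when the odd positions alone are shifted by two.

## 5 Conclusion

For hierarchies that pool over all translations, we have determined every possible invariance group and shown that the classification is stable. A model that uses the arrangement of pixels at all can be exactly invariant only to isometries, and nearly invariant only to maps that are locally near isometries. Two questions remain open. The compactness argument gives no explicit value of $\delta$ in Theorem 1. On a bounded field, we have not classified the invariances that move points near the boundary.

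## Supplementary Material

We write $\rightharpoonup$ for weak-$\ast$ convergence in $L^\infty$. Two standard facts are used repeatedly. The $C$-valued functions supported in a fixed bounded set form a compact metrizable space in this topology. The map $(f,a)\mapsto f\circ h_a$ is jointly continuous, because translation is continuous in $L^1$.

### A Proofs of the Lemmas

**Proof of Lemma 1.** For the neural response take $\sigma(z)=(z-z_0,z^2-z_0^2)$. On $v_1$, both $\langle f,q\rangle$ and $\|f\|^2$ are weak-$\ast$ continuous affine functions of $\sigma\circ f$. Their extensions to $L^\infty(v_1;C)$ are bounded away from zero. Hence $\widehat K_1(\cdot,q)$ extends to a positive continuous function on $L^\infty(v_1;C)$.

Suppose the same holds at layer $m-1$, where $m<n$. By compactness, $h\mapsto\widehat K_{m-1}(f\circ h,q)$ depends continuously on $f$ in the uniform norm. Pooling and normalizing give the claim at layer $m$. Finally, let $\varphi$ list the functions $\widehat K_{n-1}(\cdot,q)$, $q\in Q_{n-1}$, minus their blank values.

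For a convolutional network take $\sigma(z)=z-z_0$. The first convolution turns weak-$\ast$ convergence into locally uniform convergence of continuous functions. The later operations preserve this convergence, and the receptive fields are bounded. ∎

**Proof of Lemma 2.** If $f_j\to f$ in $X$, then $\xi_{f_j}\to\xi_f$ uniformly with a common compact support. So $F$ is continuous.

Every element of $X$ is a limit of encoded images $\sigma\circ f$. Indeed, approximate it by a step function on cubes whose values are finite convex combinations of points of $\sigma(I)$, and then fill each cube with fine stripes in the appropriate proportions. Composition with $r$ is continuous on $X$, since $r$ pushes integrable densities to integrable densities and $r^{-1}$ preserves bounded sets. The formula for $\Delta$ follows.

(1) On each window, $g$ or $k$ vanishes. So for every $a$, the unordered pairs $\{\xi_{f+g+k}(a),\xi_f(a)\}$ and $\{\xi_{f+g}(a),\xi_{f+k}(a)\}$ coincide.

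(2) Fix $w\in X$. Translate the terms on each side, by vectors independent of $j$, so that they are separated from each other and from $w$. Then apply the continuity of $F$ to the two sums.

(3) We first show that
$$[f]\equiv[f']\ \Longrightarrow\ \varrho([f\circ r],[f'\circ r])\le2\Delta(r).\tag{3}$$
Fix $w\in X$ and put $w_a=w\circ\tau_a$. For large $|a|$, the function $w_a$ is separated from $f\circ r$ and $f'\circ r$, and $w_a\circ r^{-1}$ is separated from $f$ and $f'$. Then $\bar\Psi([f\circ r]+[w])=F(f\circ r+w_a)$ is within $\Delta(r)$ of $\bar\Psi([f]+[w_a\circ r^{-1}])$. The same holds for $f'$, which proves (3).

For large $|a|$, with $k_a=k\circ\tau_a$, we have
$$[f]\equiv[g+k_a],\qquad[(g+k_a)\circ r]=[g\circ r]+[k_a\circ r].$$
Apply (3) to the pairs $(f,g+k_a)$ and $(k_a,k)$. ∎

**Proof of Lemma 3.** Divide a cube $Q$ into $M$ congruent cubes $Q_i$. Let $f=\sum_iz_i1_{Q_i}$ with $z_i\in C$, and let $\bar z$ be the mean of the $z_i$. Additivity and translation invariance give
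$$[f]\equiv\sum_iM\,[(z_i/M)1_{Q_i}]=\sum_{i,l}[(z_i/M)1_{Q_l}]\equiv[\bar z1_Q].$$
All partial sums lie in $X$, because $C$ is convex and contains $0$. By continuity, $F(f)=F(|Q|^{-1}(\int f)1_Q)$ for every $f\in X$ supported in $Q$. Any two elements of $X$ are supported in a common cube. ∎

**Proof of Lemma 4.** Let $\mathcal S$ be the set of solutions of (2). It contains $1$ and is translation invariant. It is closed under products, by applying (2) twice, and under weak-$\ast$ limits, by Lemma 2(2). If $0\in\mathcal S$, then for $f,g,f+g\in X$,
$$[f]+[g]\equiv2[(f+g)/2]\equiv[f+g]+[0]=[f+g],$$
so $N$ is additive. It therefore suffices to show that $0\in\mathcal S$ if some $s\in\mathcal S$ differs from both constants $\pm1$.

Let $Z$ be the set of $b$ such that $s(x)s(x+b)=1$ for almost every $x$. If $Z$ is nonempty, then $|s|=1$ and $Z$ is the group of periods of $s$, a proper closed subgroup of $S$. In either case $Z$ is null.

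Enumerate $\mathbb Q^d$ as $a_1,a_2,\dots$. Let $\epsilon_i$ be independent and uniform in $\{0,1\}$, and put $s_j(x)=\prod_{i\le j}s(x+a_i)^{\epsilon_i}$, with zeroth powers equal to $1$. Then $s_j\in\mathcal S$ and
$$\mathbb E\,s_j(x)s_j(x+b)=\prod_{i\le j}\frac{1+s(x+a_i)s(x+a_i+b)}2 .$$
For $b\notin Z$ there are $\eta>0$ and a set $E$ of positive measure on which $s(y)s(y+b)\le1-\eta$. The translates of $E$ by any countable dense set cover almost every point. So almost every $x$ satisfies $x+a_i\in E$ for infinitely many $i$, and the product tends to zero.

By dominated convergence, $\mathbb E(\int\psi s_j)^2\to0$ for every $\psi\in L^1$. Using a countable dense set of $\psi$ and a diagonal subsequence, we find realizations with $s_j\rightharpoonup0$. ∎

**Invisible functions.** Say that $f\in X$ is *interior on* a ball $B$ if it maps $B$ into a compact subset of the interior of $C$. Let $g$ be bounded and supported in $B$. We claim:

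> $(\dagger)$ The function $g$ is invisible if and only if, for every $f$ interior on $B$, we have $F(f+tg)=F(f)$ for all sufficiently small $|t|$.

Necessity is clear. For sufficiency, let $f,f+tg\in X$, and choose $z$ in the interior of $C$. For $0<\eta<1$, the segment
$$(1-\eta)(f+\beta tg)+\eta z1_B,\qquad0\le\beta\le1,$$
consists of functions interior on $B$. On this segment $F$ is locally constant, hence constant. Now let $\eta\to0$.

By $(\dagger)$, the invisible functions form a translation invariant vector space. By $(\dagger)$ and the continuity of $F$, this space is closed under bounded weak-$\ast$ limits with a common bounded support. Adding a distant $w$ to $f$ shows also that $[f+g]\equiv[f]$ when $g$ is invisible and $f,f+g\in X$.

**Proof of Lemma 5.** Suppose $\kappa\ne\delta_0$. Then $\kappa^{*j}(B)\to0$ for every ball $B$. This is clear if the mass is less than one. Otherwise it follows from the law of large numbers if the mean is nonzero, and from the central limit theorem if the mean is zero.

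Let $f,k,f+k\in X$. Assume first that $k$ is continuous and that $f$ takes values in $(1-\eta)C$ for some $\eta>0$. Put $e_j=\kappa^{*j}*k\in X$. By telescoping, $e_j-k$ is invisible.

Let $B$ be a ball containing the $(D+1)$-neighbourhood of the support of $f$, and put $e_j'=e_j1_B$. Then $e_j'$ takes values in $\varepsilon_jC$ with $\varepsilon_j\to0$. For large $j$, both $f+e_j$ and $f+e_j'$ therefore lie in $X$. Since $f$ and $e_j-e_j'$ are separated, Lemma 2(1) gives
$$[f+e_j]+[e_j']=[f+e_j']+[e_j].$$
Hence $[f+k]+[e_j']\equiv[f+e_j']+[k]$. In the limit, $[f+k]\equiv[f]+[k]$.

For general $f$ and $k$, mollify both with the same kernel, multiply both by $1-\eta$, and pass to the limit by Lemma 2(2). Thus $N$ is additive, a contradiction. ∎

### B Proofs for Section 3.2

In this part $N$ is not additive.

**Proof of Proposition 1.** We claim that for every ball $B$,
$$\lim_{L\to\infty}\sup_j|\{(x,y)\in B\times B:|r_j(x)-r_j(y)|>L\}|=0.\tag{4}$$
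Each $r_j$ is bounded on $B$. So if (4) fails, then along a subsequence there are $L_j\to\infty$ for which the measure in (4) is at least some $\varepsilon>0$.

Tile $S$ by a grid of cubes of diameter $L_j$ with a uniformly random offset, and give the cubes independent uniform signs. Let $s_j(x)$ be the sign of the cube containing $r_j(x)$. Let $E_j$ be the set of $x$ for which $r_j(x)$ is within $D$ of the boundary of its cube. Then
$$\mathbb E\Big(\int_Bs_j\Big)^2\le|B|^2-\varepsilon,\qquad\mathbb P(x\in E_j)\le2d^{3/2}D/L_j .$$
By Markov's inequality, the event $(\int_Bs_j)^2\le|B|^2-\varepsilon/2$ has probability bounded away from zero. The Gaussian measure of $E_j$ tends to zero in probability. We can thus fix realizations for which this event holds and $1_{E_j}\to0$ locally in measure. Along a subsequence $s_j\rightharpoonup s$, and $|\int_Bs|<|B|$.

Let $\chi_j^\pm$ be the indicator of $\{s_j=\pm1\}\setminus E_j$, so that $\chi_j^\pm\rightharpoonup(1\pm s)/2$. For $f,g\in X$, the functions $(f\chi_j^+)\circ r_j^{-1}$ and $(g\chi_j^-)\circ r_j^{-1}$ are separated. Lemma 2(3) gives
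$$\varrho\big([f\chi_j^++g\chi_j^-],\,[f\chi_j^+]+[g\chi_j^-]\big)\le4\Delta(r_j).$$
Use this for the pairs $(f,f)$, $(g,g)$, $(f,g)$ and $(g,f)$. It shows that
$$[f\chi_j^++f\chi_j^-]+[g\chi_j^++g\chi_j^-]\quad\text{and}\quad[f\chi_j^++g\chi_j^-]+[g\chi_j^++f\chi_j^-]$$
are at distance at most $16\Delta(r_j)$. By Lemma 2(2), $s$ satisfies (2), with $f=m+e$ and $g=m-e$. This contradicts Lemma 4 and proves (4).

Now suppose that the sets $A_j=B\cap r_j^{-1}(B')$ have measure bounded below, and that $B'\subset B_R$. Let $B''\supset B$ be any ball. Every pair in $A_j\times\{y\in B'':|r_j(y)|>L+R\}$ is counted in (4) for $B''$. Tightness follows.

Finally, choose $L$ so that the measure in (4) is at most $|B|^2/2$ for all $j$. By Fubini's theorem there are $x_j\in B$ such that $|r_j(y)-r_j(x_j)|\le L$ on at least half of $B$. Take $a_j=-r_j(x_j)$. ∎

For Proposition 2 we need one more lemma.

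**Lemma 6.** *Let $(r_j)$ be almost invariant and tight, let $B$ be a closed ball, and let $L>0$. Let $T_j(x,\cdot)$, $x\in B$, be measurable families of sub-probability measures on $B$, with $T_j(x,\cdot)=\delta_x$ whenever $|r_j(x)|>L$. For continuous scalar $k$ put*
$$g_j(x)=1_B(x)\Big(\int k(x')\,T_j(x,dx')-k(x)\Big).$$
*If $g_j\circ r_j^{-1}\rightharpoonup0$ for every such $k$, then for every $\eta>0$,*
$$\int_BT_j\big(x,\{x':|x'-x|<\eta\}\big)\,dx\to|B|.$$

*Proof.* It suffices to prove the conclusion along a further subsequence of any subsequence. We may therefore assume that the measures $dx\,T_j(x,dx')$ on $B\times B$ converge weakly to a measure $\lambda$. Its first marginal is at most Lebesgue measure, so $\lambda=dx\,T(x,dx')$ for sub-probability measures $T(x,\cdot)$. The $g_j$ are uniformly bounded. Testing against continuous functions shows that $g_j\rightharpoonup g^k$, where $g^k$ is defined in the same way from $T$.

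We show that $g^kz$ is invisible for every $z\in V$. Let $f$ be interior on $B$, and let $|t|$ be so small that $f+tg_jz\in X$ for all $j$. Fix $L'\ge L$, and let $\theta_j$ be the indicator of $\{|r_j|\le L'\}$. Since $g_j$ vanishes where $\theta_j=0$, both $\theta_jf$ and $\theta_jf+tg_jz$ lie in $X$.

The compositions of these two functions with $r_j^{-1}$ are supported in $B_{L'}$, and their difference tends to zero weak-$\ast$. Along a subsequence the two compositions have a common limit, and $\theta_j\rightharpoonup\theta$. Since $\Delta(r_j)\to0$, continuity gives
$$F(\theta f+tg^kz)=F(\theta f).$$
As $L'\to\infty$, tightness gives $\theta f\to f$. So $F(f+tg^kz)=F(f)$, and $(\dagger)$ applies.

Now take $k\in C_c(S)$ and put $g_a=g^{k\circ\tau_a}\circ\tau_{-a}$. These functions are uniformly bounded, vanish for large $|a|$, and have a common bounded support. They depend weak-$\ast$ continuously on $a$, as testing against continuous functions shows. Each $g_az$ is invisible. Taking limits of Riemann sums, so is $(\int g_a\,da)z$. We compute
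$$\int g_a(y)\,da=\int_B\Big(\int k(y+x'-x)\,T(x,dx')-k(y)\Big)dx=|B|\,(\kappa*k-k)(y),$$
where $\kappa$ is the image of $\lambda/|B|$ under $(x,x')\mapsto x-x'$.

By linearity the hypothesis of Lemma 5 holds, so $\kappa=\delta_0$. Thus $\lambda$ has mass $|B|$ on the diagonal. The conclusion follows from weak convergence, because $\{|x-x'|<\eta\}$ is open. ∎

**Proof of Proposition 2.** (1) The assertion holds for each single $r_j$, by absolute continuity. So if it fails, then along a subsequence there are sets with $|E_j|\to0$ and $|B\cap r_j^{-1}(E_j)|\ge\varepsilon$. By tightness we may assume $E_j\subset B_L$, after halving $\varepsilon$. Put $T_j(x,\cdot)=0$ if $r_j(x)\in E_j$, and $T_j(x,\cdot)=\delta_x$ otherwise. Then $g_j\circ r_j^{-1}$ is bounded and supported in $E_j$, so it tends to zero. This contradicts Lemma 6.

(2) Choose $L$ with $|B_1\cap r_j^{-1}(B_L)|\ge|B_1|/2$ for all $j$. By (1), the sets $B_L\cap r_j(B_1)$ have measure bounded below. Apply Proposition 1 to $(r_j^{-1})$.

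(3) By (2), the hypotheses are symmetric in $r_j$ and $t_j=r_j^{-1}$. So it is enough to prove that $(t_j)$ is totally bounded in measure on each $B_L$. Given $\varepsilon>0$, choose a closed ball $B$ such that $W_j=B_L\cap r_j(B)$ satisfies $|B_L\setminus W_j|<\varepsilon$ for all $j$.

Take a grid of mesh $\delta$. On each cube $Q$, let $t_j^\delta$ be the average of $t_j$ over $Q\cap W_j$, or the centre of $B$ if that set is null. We claim that along any subsequence, and for any meshes $\delta_j\to0$,
$$|\{y\in W_j:|t_j(y)-t_j^{\delta_j}(y)|>\varepsilon\}|\to0.\tag{5}$$

If $r_j(x)\in Q\cap W_j$ and this set has positive measure, let $T_j(x,\cdot)$ be the law of $t_j(y')$ for $y'$ uniform in $Q\cap W_j$. Otherwise let $T_j(x,\cdot)=\delta_x$. Then $g_j\circ t_j$ is bounded, is supported in $B_L$, and has integral zero over every cube. Hence $g_j\circ t_j\rightharpoonup0$.

By Lemma 6, for each $\eta>0$ the sets
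$$E_j=\{x\in B:T_j(x,\{|x'-x|\ge\eta\})>\eta\}$$
have measure tending to zero. By (1) for $(t_j)$, so do the sets $B_L\cap t_j^{-1}(E_j)$. At almost every other point of $W_j$ we have $|t_j-t_j^{\delta_j}|\le\eta(1+\operatorname{diam}B)$. Taking $\eta$ small proves (5).

It follows that for some fixed $\delta$ the measure in (5) is less than $\varepsilon$ for all large $j$. Otherwise we could choose increasing indices violating this for $\delta=1,1/2,1/3,\dots$. Thus for large $j$, outside a subset of $B_L$ of measure $2\varepsilon$, the map $t_j$ is within $\varepsilon$ of a $B$-valued step function on a fixed finite grid. These step functions form a compact set, which proves total boundedness. Completeness of convergence in measure and a diagonal argument finish the proof. ∎

**Proof of Proposition 3.** Let $\Gamma$ be the set of limits of almost invariant sequences. Give it the metric $\int\min(1,|g(x)-g'(x)|)e^{-|x|^2}dx$, which defines local convergence in measure. It contains $G$, and it is closed by a diagonal argument.

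*Step 1: $\Gamma$ is a locally compact group.* Let $(s_j)$ be almost invariant with limit $s$. It is tight, so Proposition 2(1) applies. For open $O$ we have $|B\cap s^{-1}(O)|\le\liminf|B\cap s_j^{-1}(O)|$. By outer regularity, $s$ satisfies the same absolute continuity bounds. Consequently, for measurable functions,
$$w_j\to w\ \Longrightarrow\ w_j\circ s_j\to w\circ s\qquad\text{locally in measure.}\tag{6}$$
Indeed, by tightness we may restrict attention to values of $s_j$ and $s$ in a large ball. Off a small subset of that ball, $w_j$ is close to $w$, and $w$ equals a fixed continuous function by Lusin's theorem. The bounds above control the preimages of this subset.

By (6), $\Gamma$ is closed under composition. By Proposition 2, every subsequence of $(s_j^{-1})$ has a convergent subsequence, and by (6) its limit is a two-sided inverse of $s$. So $\Gamma$ is a group and $s_j^{-1}\to s^{-1}$.

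Let $g_j\to g$ and $g_j'\to g'$ in $\Gamma$. By what we have just shown, there are transformations $r_j,r_j'$ of defect less than $1/j$ such that $r_j$, $r_j'$ and $r_jr_j'^{-1}$ are within $1/j$ of $g_j$, $g_j'$ and $g_jg_j'^{-1}$. Then $r_jr_j'^{-1}\to gg'^{-1}$. Hence $\Gamma$ is a topological group.

Approximating a sequence in $\Gamma$ in the same way, Propositions 1 and 2 give two further facts.

- (a) For $\delta>0$, the set $\{g\in\Gamma:|B_1\cap g^{-1}(B_1)|\ge\delta\}$ is relatively compact.
- (b) For any sequence $(g_j)$ in $\Gamma$ there are $a_j$ such that $(\tau_{a_j}g_j)$ has a convergent subsequence.

For (a), note that close approximants satisfy $|B_1\cap r_j^{-1}(B_2)|\ge\delta/2$. With $\delta=|B_1|/2$ the set in (a) is a neighbourhood of the identity. So $\Gamma$ is locally compact. Let $ds$ be a left Haar measure on it.

*Step 2: $\Gamma$ acts continuously by homeomorphisms.* Composition with an element of $\Gamma$ is an isometric, weak-$\ast$ continuous automorphism of $L^\infty(S)$. Let $\mathcal A$ consist of those $\psi\in C_0(S)$ for which $g\mapsto\psi\circ g$ is a norm-continuous map from $\Gamma$ to $C_0(S)$. This is a closed, $\Gamma$-invariant subalgebra.

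Take nonzero nonnegative functions $\alpha\in C_c(\Gamma)$ and $w\in C_c(S)$, with $w$ supported in $B_1$. The weak-$\ast$ integral
$$\psi_\alpha=\int_\Gamma\alpha(s)\,w\circ s^{-1}\,ds$$
is nonnegative and nonzero. We have $\psi_\alpha\circ g^{-1}=\psi_{\alpha(g^{-1}\cdot)}$ and $\|\psi_\alpha-\psi_{\alpha'}\|_\infty\le\|w\|_\infty\|\alpha-\alpha'\|_1$. So $\psi_\alpha\circ g$ depends norm-continuously on $g$. Applied to translations, this shows that $\psi_\alpha$ has a uniformly continuous representative.

For fixed $s$, the element $s^{-1}\tau_a$ leaves every compact set as $|a|\to\infty$. By (a), $\int_{B_1+a}w\circ s^{-1}\to0$. Dominated convergence gives $\int_{B_1+a}\psi_\alpha\to0$, and uniform continuity then gives $\psi_\alpha\in C_0(S)$. As this holds for every $\alpha$, we have $\psi_\alpha\in\mathcal A$.

A nonzero function in $C_0(S)$ has no nonzero period. Its translates therefore separate points, and they have no common zero. By the Stone–Weierstrass theorem, $\mathcal A=C_0(S)$.

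Each $g\in\Gamma$ thus induces an algebra automorphism of $C_0(S)$, and such an automorphism is composition with a homeomorphism. Testing on a countable dense subset of $C_0(S)$ shows that $g$ equals this homeomorphism almost everywhere. We use these representatives from now on. Norm continuity on $C_0(S)$ implies that $(g,x)\mapsto g(x)$ is continuous.

The stabilizer $P$ of $0$ is compact. Indeed, if $g_j\in P$, then by (b) we have $\tau_{a_j}g_j\to g$ along a subsequence. Evaluating at $0$ gives $a_j\to g(0)$, so $(g_j)$ converges along that subsequence.

*Step 3: $\Gamma$ consists of affine maps.* The map $s\mapsto s(0)$ is proper, since $s\in\tau_{s(0)}P$. It sends Haar measure to a nonzero $\Gamma$-invariant Radon measure on $S$. This measure is translation invariant, so it is a multiple of Lebesgue measure. Hence $\Gamma$ preserves Lebesgue measure.

Averaging a bump function over $P$ gives a $P$-invariant probability density $\omega\in C_c(S)$ with $\omega(0)>0$. Fix $g\in\Gamma$. For every $x$ the element $g_x=\tau_{-g(x)}g\tau_x$ lies in $P$, so $\omega(g(y)-g(x))=\omega(y-x)$. A change of variables gives
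$$\int\big(g(y)-g(x)\big)\,\omega(y-x)\,dy=\int b\,\omega(b)\,db,$$
and the right side does not depend on $x$. For fixed $a$, the function $e(x)=g(x+a)-g(x)$ therefore satisfies
$$e(x)=\int e(x+b)\,\omega(b)\,db .$$
It is continuous, and it is bounded because $e(x)=g_x(a)$ with $g_x\in P$.

The Choquet–Deny theorem [4] states that a bounded continuous function on $\mathbb R^d$ is constant if it is fixed by convolution with a probability measure whose support generates $\mathbb R^d$. So $e$ is constant. Then $a\mapsto g(a)-g(0)$ is additive and continuous, and $g$ is affine. In particular $P$ is a compact subgroup of $GL_d(\mathbb R)$.

*Step 4: $\Gamma=G$.* Let $(r_j)$ be almost invariant with limit $g$, and let $f\in X$. Choose $L$ so that $f\circ g$ is supported in $B_{L-1}$, and put $f_j=f\,1_{r_j(B_L)}$. Since $r_j^{-1}\to g^{-1}$, we have $f_j\to f$ in $X$. By (6), $f_j\circ r_j=(f\circ r_j)1_{B_L}\to f\circ g$ in $X$. As $\Delta(r_j)\to0$, it follows that $F(f\circ g)=F(f)$. ∎

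### C Proof of Theorem 1

If $N$ is not orderless, then it is not additive by Lemma 3. Part 1 is then Proposition 3, since $G$ contains the translations.

Suppose that part 2 fails for some $L,\varepsilon$. Then there are an almost invariant sequence $(r_j)$ and balls $B_L+b_j$ on which no element of $G$ approximates $r_j$ as required. By Propositions 1–3, for suitable $a_j$ a subsequence of $\tau_{a_j}r_j\tau_{b_j}$ converges locally in measure to some $g\in G$. For large $j$ in this subsequence, $\tau_{-a_j}g\tau_{-b_j}\in G$ gives the required approximation, a contradiction.

For part 3, let $N$ be orderless. Then $G$ contains all measure-preserving transformations, and some of these are not affine. By Proposition 3, $N$ is additive, so $F(f)=\Phi(\int f)$ on $X$ for some function $\Phi$.

Let $r\in G$, and define the density $J$ by $\int_EJ=|r^{-1}(E)|$. Then $\Phi(\int Jf)=\Phi(\int f)$ for all $f\in X$. We show that $F$ is constant unless $J=1$.

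If $J$ is a constant $\lambda\ne1$, we may assume $\lambda<1$ by passing to $r^{-1}$. Then $F(f)=F(\lambda^jf)\to F(0)$.

If $J$ is not constant, choose bounded sets $E_1,E_2$ of equal measure such that the numbers $\alpha_i=\int_{E_i}J$ satisfy $0<\alpha_1<\alpha_2$. Let $z\in C$ and $\beta\ge0$. The integral of $J$ outside any ball is infinite. So there is $w\in X$ that vanishes on $E_1\cup E_2$ and has $\int Jw=\beta z$. For $t\in[0,1]$ the two functions $w+tz1_{E_i}$ have the same integral, and therefore
$$\Phi((\beta+t\alpha_1)z)=\Phi((\beta+t\alpha_2)z).$$
Hence $\beta\mapsto\Phi(\beta z)$ is locally constant on $(0,\infty)$. It tends to $\Phi(0)$ as $\beta\to0$, by the continuity of $F$. Every integral $\int f$ has the form $\beta z$, so $F$ is constant. ∎

### D Proofs for Section 4

**Proof of Corollary 1.** Enlarge $u$ to a ball of a $P$-invariant inner product, with $\varphi$ ignoring the added points. For $r(x)=Ax+b$ we have $r\circ h_a=h_{Aa+b}\circ A$, which is (1).

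For integral pooling, replace $\varphi(f)$ by the Haar average of $\varphi(f\circ A)$ over $A\in P$. For max pooling, replace it by the coordinatewise maximum over $A\in P$. The new filter is continuous and $P$-invariant. Since $|\det A|=1$, the new output is the average or the maximum of $N(f\circ A)$ over $P$, which is $N(f)$. ∎

**Proof of Proposition 4.** Take $I=[1,2]$ and $z_0=1$, and let $u=v_1$ be a $P$-invariant ellipsoid. Choose $d+1$ disjoint balls in $u$ with affinely independent centres. Let $q$ take distinct non-blank constant values on these balls and be blank elsewhere. Put
$$\beta(f)=\min_{A\in P}\|f-q\circ A\|_{L^2(u)},\qquad\widehat K_1(f,g)=e^{-(\beta(f)-\beta(g))^2}.$$
This is a normalized positive semidefinite kernel with positive values, and it is $P$-invariant. Let $N(f)=\max_a\widehat K_1(f\circ h_a,q)$. With the encoding $\sigma$ used for the neural response in Lemma 1, $N$ is a hierarchy. It is invariant to $\mathbb R^d\rtimes P$.

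We have $N(f)=1$ exactly when some window of $f$ equals $q\circ A$ for some $A\in P$. Moving one of the balls of $q$ far away destroys this property and preserves the histogram. So $N$ is not orderless.

Let $r\in G$. By Theorem 1 it is affine and preserves measure. Since $N(q\circ r)=1$, we have $q\circ r\circ\tau_a=q\circ A$ on $u$ for some $a\in S$ and $A\in P$. The non-blank parts of the two images have equal measure, so the equality holds on all of $S$. Thus the affine map $r\tau_aA^{-1}$ preserves each of the balls and fixes their centres. It is therefore the identity. ∎

**Proof of Proposition 5.** Necessity is Theorem 1(2). For sufficiency, suppose that $\Delta(r_j)\not\to0$. Pass to a subsequence, and replace $r_j$ by its inverse if necessary. Then there are $\eta>0$, a coordinate $i$, functions $f_j\in X$ and points $a_j$ with
$$\varphi_i(f_j\circ r_j\circ h_{a_j})>F_i(f_j)+\eta.\tag{7}$$
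The elements of $G$ are uniformly Lipschitz. So rigidity provides $g_j\in G$ such that $s_j=g_j^{-1}r_j\tau_{a_j}$ tends to the identity locally in measure. Each $s_j$ preserves measure.

For $\psi\in C_c(S)$, the functions $\psi\circ s_j$ converge to $\psi$ locally in measure and have the same $L^1$ norm as $\psi$. Hence
$$\|\psi\circ s_j^{-1}-\psi\|_1=\|\psi-\psi\circ s_j\|_1\to0 .$$
With $f_j'=f_j\circ g_j$, it follows that $f_j'\circ s_j-f_j'\rightharpoonup0$. By uniform continuity of $\varphi$, the left side of (7) equals
$$\varphi_i(f_j'\circ s_j\circ h_0)=\varphi_i(f_j'\circ h_0)+o(1)\le F_i(f_j')+o(1)=F_i(f_j)+o(1).$$
This contradicts (7). ∎

**Proof of Theorem 2.** Clearly 1 implies 2.

Assume 2. Then $N(f\circ r\tau_ar^{-1})=N'(f\circ r\circ\tau_a)=N(f)$, so $g_a=r\tau_ar^{-1}$ lies in $G$. By Theorem 1 the $g_a$ are commuting isometries of some Euclidean norm $\|\cdot\|$.

Fix $b$. Since $r(x+a)=g_a(r(x))$ almost everywhere, the function $x\mapsto\|g_b(r(x))-r(x)\|$ is invariant under every translation, and hence constant almost everywhere. So $\|g_b(y)-y\|$ is constant, and $g_b$ is the translation by some vector $\ell(b)$.

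Thus $r(x+b)-r(x)=\ell(b)$ for almost every $x$. The map $\ell$ is additive. Integrating over a unit cube shows that it is continuous, so it is linear. Then $r-\ell$ is translation invariant, hence constant, which gives 3.

Assume 3, and write $r^{-1}(x)=Ax+b$. Let $N'$ have window $Au$, filter $f\mapsto\varphi(f\circ A)$ and pooling function $\xi\mapsto\Psi(\xi\circ r^{-1})$. The distribution of $\xi\circ r^{-1}$ is a fixed multiple of that of $\xi$, so $N'$ is a hierarchy. It satisfies $N'(f)=N(f\circ r^{-1})$, which gives 1.

For the last assertion, $r^{-1}$ satisfies 2 with $N'=\Theta\circ N$. ∎

**Proof of Corollary 2.** A window that is not contained in $v$ lies within distance $D$ of $S\setminus v$, so $r$ fixes it pointwise. The maximum or integral over these windows is therefore unchanged by $r$. The maximum or integral over the other windows is unchanged by hypothesis. Hence $r\in G$. It is affine and equals the identity outside $v$, so it is the identity. ∎

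**Proof of Theorem 3.** Give the outputs the discrete metric, and let $[f]$ be the multiset of non-blank windows of $f$. Write $f1_U$ for $f$ made blank outside $U$, and add inputs with disjoint supports by superposition. Define $\varrho$ and $\equiv$ as in Section 3.1. The proof of Lemma 2(3) uses only sums of separated inputs, so it applies unchanged.

Call $U\subset\mathbb Z^d$ a *cut* if $[f]\equiv[f1_U]+[f1_{U^c}]$ for all $f$. Cuts are closed under complements, and under pointwise limits because inputs have finite support. By Lemma 2(3), $G$ maps cuts to cuts.

Cuts are also closed under intersection. For cuts $U$ and $U'$, the class of $[f]$ is the sum of the classes of the four pieces that $U$ and $U'$ determine. The same identity applied to $f1_{(U\cap U')^c}$ recombines three of these pieces.

The relation "no cut separates $x$ from $y$" is a translation invariant equivalence relation. Its classes are therefore the cosets of a subgroup $\Lambda$, and $G$ permutes them. Each coset is a countable intersection of cuts, so it is a cut. Hence $[f]\equiv\sum_U[f1_U]$, where $U$ runs over the cosets and only finitely many terms are nonzero. A permutation as in part 1 only reorders these terms, which proves part 1.

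Next we claim that for $\lambda\in\Lambda$ the set $\{r(\lambda)-r(0):r\in G\}$ is finite. Otherwise $L_j=|r_j(\lambda)-r_j(0)|\to\infty$ for some $r_j\in G$. Enumerate $\mathbb Z^d$ as $x_1,x_2,\dots$. By the pigeonhole principle, for large $j$ there are integers $m_j\to\infty$ and radii $0\le R_j<L_j$ such that the annulus
$$R_j<|y-r_j(0)|\le R_j+D+1$$
contains none of $r_j(x_1),\dots,r_j(x_{m_j})$.

Put $U_j=\{x:|r_j(x)-r_j(0)|\le R_j\}$. For fixed $f$ and large $j$, the inputs $(f1_{U_j})\circ r_j^{-1}$ and $(f1_{U_j^c})\circ r_j^{-1}$ are separated. By Lemma 2(3), $[f]\equiv[f1_{U_j}]+[f1_{U_j^c}]$. A pointwise limit of a subsequence of $(U_j)$ is thus a cut containing $0$ and not $\lambda$. This contradicts $\lambda\in\Lambda$ and proves the claim.

If $\Lambda=0$, part 2 is trivial. Otherwise let $E_0$ be a finite symmetric set of nonzero generators of $\Lambda$, and put
$$E=\{s(\lambda)-s(0):s\in G,\ \lambda\in E_0\}.$$
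This is a finite generating subset of $\Lambda$. Since $G$ contains the translations, $E$ is symmetric, and the pairs $(x,y)$ with $y-x\in E$ are exactly the images under $G$ of the pairs $(0,\lambda)$ with $\lambda\in E_0$. So $G$ preserves this set of pairs.

For $r\in G$ and $x\in\mathbb Z^d$, the map $\lambda\mapsto r(x+\lambda)-r(x)$ is therefore an automorphism of the Cayley graph of $(\Lambda,E)$ that fixes $0$. By a theorem of Ryabchenko, proved in greater generality in [13], every automorphism of the Cayley graph of a torsion-free abelian group with respect to a finite generating set is affine. So our map is an automorphism of $\Lambda$ that preserves $E$. These automorphisms form a finite group $P$, because $E$ is finite and generates $\Lambda$. ∎
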